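# A Simpler Proof of the Threshold Theorem for Strategically Selected Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent draws $n$ samples from either a good or a bad distribution and shows one of them to a principal, who must accept or reject. Zhang, Cheng, and Conitzer proved that every Pareto optimal deterministic policy for the principal is a threshold on the likelihood ratio. In this paper, we prove their theorem by exchanging two cubes whose volumes are given by a formula. A two-line calculation shows that the exchange reduces both kinds of error. The proof needs no matching of probability masses, no division, and no case analysis, and it invokes no result from hypothesis testing.

## 1. Introduction

Decisions often rest on evidence picked by someone with a stake in the outcome. For instance, a publisher (the *principal*) may have time to read only one story by a new writer. The writer's representative (the *agent*) has all the stories and will send whichever one gets a contract. The publisher must therefore decide in advance which stories she would accept.

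Zhang et al. (2019) introduced a model of such situations. Their main structural result, Theorem 1 in their paper, says that when one sample is reported, the principal should accept the samples whose good-to-bad likelihood ratio is highest. Their proof takes a policy that violates this rule and exchanges an accepted region for a rejected one. That proof is already short, and its work lies in showing that suitable regions exist. We remove this step by writing the regions down.

### 1.1. Our Results

We address two questions:

1. How little is needed to prove the threshold theorem?
2. How far does the resulting argument reach?

For question (1), the definition of continuity and two lines of arithmetic suffice (Theorem 1). Let $g$ and $b$ be the good and bad densities. Suppose an accepted point $x_1$ has a lower likelihood ratio than a rejected point $x_2$. We exchange small cubes around the two points, making the volume of each proportional to the value of $g+b$ at the *other* point. To first order, the accepted good mass rises and the accepted bad mass falls, by the same amount.

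For question (2), the same calculation handles the case where all samples are reported (Theorem 2). Since both errors strictly decrease, the sizes of the regions need only be approximately right. This lets us also treat arbitrary distributions without point masses (Proposition 1). Neither extension is used in proving Theorem 1. All three statements are known, and our contribution is the simpler argument.

### 1.2. Related Research

The plan of exchanging two regions is taken from Zhang et al. (2019), as is the formula for the acceptance probability. They use neighborhoods $N_1$ of $x_1$ and $N_2$ of $x_2$ satisfying

$$g(N_1)=g(N_2)>0 \qquad\text{and}\qquad g(N_1)/b(N_1)<g(N_2)/b(N_2).$$

Justifying this choice in full takes three steps:

- One separates the likelihood ratios near the two points and integrates, to get an inequality between ratios of masses.
- One makes the good masses exactly equal by an intermediate value argument.
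- One treats separately the case where $g$ vanishes near $x_1$, since such neighborhoods may then fail to exist (Example 2).

Our proof has none of these steps.

In *hypothesis testing*, the corresponding statement is the necessity part of the lemma of Neyman & Pearson (1933). Quoting that lemma would only move the work elsewhere. Its standard proof (Lehmann & Romano, 2005) selects a threshold as a quantile, randomizes on ties, and examines equality in an integral inequality. For the present theorem, one must also make the tie-breaking deterministic and pass from an almost-everywhere conclusion to a pointwise one. The recent proof of Tabri (2026) goes through a duality for partial matchings, and also selects a quantile and randomizes on ties. We never construct a competing threshold policy.

In *fair division*, Barbanel & Zwicker (1997) characterize Pareto optimal partitions using a convexity theorem for vector measures. Closest to our argument is Lemma 1 of Aziz et al. (2015), which concerns finitely many divisible items with positive values. It uses the familiar principle that two parties both gain by trading at any rate strictly between their own rates. We borrow this principle. Our rate is the mediant of the two rates, which makes the two gains equal and needs no positivity assumption. Changing a policy on shrinking sets and keeping only first-order terms is also a classical device, known in optimal control as a needle variation (Pontryagin et al., 1962).

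## 2. Preliminaries

We use the model of Zhang et al. (2019). The sample space is a Borel set $X\subseteq\mathbb{R}^d$, and the *type* $\theta\in\{g,b\}$ is a distribution on $X$. A distribution is *continuous* if it has a continuous density on $X$. We write $\theta(x)$ for the density at a point and $\theta(A)$ for the probability of a set. Section 3.3 covers weaker notions of continuity.

The agent draws $n\ge 1$ independent samples from $\theta$ and submits a multiset of $m$ of them, called the *report*. A *deterministic policy* is a measurable set of accepted reports. The agent submits an accepted report whenever he has one. We write $p_\theta$ for the probability that type $\theta$ is accepted.

A deterministic policy is *Pareto optimal* if no deterministic policy achieves $p'_g\ge p_g$ and $p'_b\le p_b$ with at least one inequality strict. Allowing randomized competitors would only strengthen this hypothesis, so our results cover that definition too.

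When $m=1$, a policy is a set $S\subseteq X$. The agent fails exactly when all his samples miss $S$, so

$$p_\theta=1-(1-\theta(S))^n, \tag{1}$$

which is strictly increasing in $\theta(S)$. A point is *strictly inside* $S$ if it lies in the interior of $S$, and *strictly outside* $S$ if it lies in the interior of $X\setminus S$.

All cubes are axis-parallel. If $Q\subseteq X$ is a cube of volume $v$ centered at a fixed point $x$, then $|\theta(Q)-v\theta(x)|\le v\sup_{y\in Q}|\theta(y)-\theta(x)|$. For a continuous distribution, this means

$$\theta(Q)=v\,\theta(x)+o(v)\qquad\text{as } v\to0. \tag{2}$$

### 2.1. Illustrative Examples

Two examples show the exchange at work. In both, $X=(0,1)$, $b$ is uniform, $S=(0,1/2)$, $x_1=1/4$, and $x_2=3/4$. The parameter $t$ lies in $(0,1/6)$.

**Example 1.** Let $g(x)=2x$, so that $g+b$ equals $3/2$ at $x_1$ and $5/2$ at $x_2$. Remove from $S$ an interval of length $5t/2$ centered at $x_1$, and add one of length $3t/2$ centered at $x_2$. The good mass changes by $9t/4-5t/4=t$, and the bad mass by $3t/2-5t/2=-t$.

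The same recipe applies when positive good masses cannot be matched.

**Example 2.** Let $g(x)=8\max(x-1/2,\,0)$, so that no subset of $S$ has positive good mass. Now $g+b$ equals $1$ at $x_1$ and $3$ at $x_2$. Removing length $3t$ around $x_1$ and adding length $t$ around $x_2$ changes the good mass by $2t$ and the bad mass by $-2t$.

## 3. One Good and One Bad Distribution

### 3.1. One Sample

We begin with the main theorem.

**Theorem 1** (Zhang et al., 2019). *Let $m=1$, let $g$ and $b$ be continuous distributions, and let $S$ be a Pareto optimal deterministic policy. If $x_1$ is strictly inside $S$ and $x_2$ is strictly outside $S$, then*

$$g(x_1)\,b(x_2)\ \ge\ g(x_2)\,b(x_1).$$

The conclusion is equivalent to the original inequality $g(x_1)/b(x_1)\ge g(x_2)/b(x_2)$ whenever both ratios are defined in $[0,\infty]$. We clear denominators so that zeros of the densities need no attention.

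*Proof.* Write $g_i=g(x_i)$ and $b_i=b(x_i)$, and suppose that $\Delta=g_2b_1-g_1b_2>0$. Let $Q_1$ and $Q_2$ be the cubes centered at $x_1$ and $x_2$ with volumes $t(g_2+b_2)$ and $t(g_1+b_1)$, respectively. For small $t>0$ we have $Q_1\subseteq S$ and $Q_2\subseteq X\setminus S$. By (2), the policy $S'=(S\setminus Q_1)\cup Q_2$ satisfies

$$
\begin{aligned}
g(S')-g(S)&=t(g_1+b_1)\,g_2-t(g_2+b_2)\,g_1+o(t)=+t\Delta+o(t),\\
b(S')-b(S)&=t(g_1+b_1)\,b_2-t(g_2+b_2)\,b_1+o(t)=-t\Delta+o(t).
\end{aligned}
\tag{3}
$$

By (1), for small $t$ the policy $S'$ has larger $p_g$ and smaller $p_b$ than $S$. This contradicts Pareto optimality. $\square$

The proof uses less than the theorem assumes. The densities need only be continuous at $x_1$ and $x_2$. It is also enough that no deterministic policy strictly improves *both* acceptance probabilities.

### 3.2. Multiple Samples

The calculation (3) also proves the companion result for $m=n$. We identify a policy with the set $T\subseteq X^n$ of all orderings of its accepted reports. Policies are then the measurable sets that are invariant under permuting the $n$ samples. A report is strictly inside (or outside) the policy if its orderings lie in the interior of $T$ (or of $X^n\setminus T$).

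**Theorem 2** (Zhang et al., 2019). *Let $m=n$, let $g$ and $b$ be continuous distributions, and let $T$ be a Pareto optimal deterministic policy. If the report $R_1$ is strictly inside $T$ and the report $R_2$ is strictly outside $T$, then*

$$\prod_{x\in R_1}g(x)\prod_{x\in R_2}b(x)\ \ge\ \prod_{x\in R_2}g(x)\prod_{x\in R_1}b(x).$$

*Proof.* The agent has no choice, so $p_\theta$ is the integral over $T$ of the continuous density $\theta(y_1)\cdots\theta(y_n)$. Let $g_i=\prod_{x\in R_i}g(x)$ and $b_i=\prod_{x\in R_i}b(x)$. These are the values of the two product densities at every ordering of $R_i$. Suppose that $\Delta=g_2b_1-g_1b_2>0$.

Let $Q_1$ be a union of equal cubes, one centered at each distinct ordering of $R_1$, whose volumes sum to $t(g_2+b_2)$. Define $Q_2$ from $R_2$ in the same way, with volumes summing to $t(g_1+b_1)$. For small $t>0$ all the cubes are disjoint, $Q_1\subseteq T$, and $Q_2\subseteq X^n\setminus T$.

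The set $(T\setminus Q_1)\cup Q_2$ is permutation invariant, so it is a policy. As in (3), it changes $p_g$ by $t\Delta+o(t)$ and $p_b$ by $-t\Delta+o(t)$. This contradicts Pareto optimality. $\square$

### 3.3. General Distributions

One may wish to read Theorem 1 more broadly. Interiors could be taken relative to $X$, the space could be lower-dimensional, such as $\{0,1\}\times(0,1)$, or only the likelihood ratio could be assumed continuous. We cover all these readings at once, still without matching masses exactly.

Let $\mu=g+b$, and let $f:X\to[0,1]$ be a density of $g$ with respect to $\mu$. Then $b$ has density $1-f$, and the likelihood ratio $f/(1-f)$ is an increasing function of $f$. The two densities now sum to one, so our recipe calls for two sets of roughly equal $\mu$-measure.

**Proposition 1.** *Let $m=1$, let $g$ and $b$ be any distributions on $X$ without point masses, and let $S$ be a Pareto optimal deterministic policy. Then there is a threshold $\tau$ such that, $\mu$-almost everywhere, $f\ge\tau$ on $S$ and $f\le\tau$ on $X\setminus S$.*

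This implies the pointwise conclusion. Let $x_1$ and $x_2$ be continuity points of $f$ in the support of $\mu$, lying in the relative interiors of $S$ and $X\setminus S$. If $f(x_1)<\tau$, then $f<\tau$ on a relative neighborhood of $x_1$ that lies in $S$ and has positive measure, which is impossible. The same reasoning applies to $x_2$, so $f(x_1)\ge\tau\ge f(x_2)$.

*Proof.* If no such $\tau$ exists, the essential infimum of $f$ on $S$ is smaller than its essential supremum on $X\setminus S$. Hence there are $c\in(0,1)$, $\varepsilon>0$, and bounded sets $U_1\subseteq S$ and $U_2\subseteq X\setminus S$ of positive measure, with $f\le c-\varepsilon$ on $U_1$ and $f\ge c+\varepsilon$ on $U_2$. Let $t=\min_i\mu(U_i)$.

Since $\mu$ has no point masses, every point of $\mathbb{R}^d$ lies in an open ball of measure less than $\varepsilon t$. By compactness of its closure, $U_i$ is covered by finitely many such balls. Collect their intersections with $U_i$ one at a time, stopping when the union first has measure at least $t$. This gives a set $Q_i\subseteq U_i$ of measure $v_i\in[t,\,t+\varepsilon t)$. Then

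$$
\begin{aligned}
g(Q_2)-g(Q_1)&\ \ge\ \varepsilon(v_1+v_2)+c\,(v_2-v_1)\ \ge\ 2\varepsilon t-\varepsilon t>0,\\
b(Q_1)-b(Q_2)&\ \ge\ \varepsilon(v_1+v_2)+(1-c)(v_1-v_2)\ \ge\ 2\varepsilon t-\varepsilon t>0.
\end{aligned}
$$

By (1), the policy $(S\setminus Q_1)\cup Q_2$ improves both acceptance probabilities, a contradiction. $\square$

## 4. Conclusion

We have proved the threshold theorem of Zhang et al. (2019) by one explicit exchange (Theorem 1). Holding one error fixed while lowering the other requires solving an equation for the sizes of the regions. Lowering both errors leaves enough slack to give the sizes by a formula. The same idea covers full reports (Theorem 2) and general distributions without point masses (Proposition 1).

For $1<m<n$, the effect of accepting a report depends on which other reports the agent could have used, and Zhang et al. (2019, Proposition 3) show that the threshold property can fail. We do not address their question about the structure of optimal policies in that range.
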